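# Sharp Limits of the Decoupled Age Bounds in G/G/1/1 Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bufferless server whose interarrival and service times are independent i.i.d. sequences with finite second moments. Soysal and Ulukus bounded its average age of information from above, under dropping and under preemption, by treating the number of arrivals in a cycle as independent of the interarrival times. We show that both bounds are at most 3 times the exact age, and that no upper bound computed from the same quantities has a smaller worst-case factor. The comparison extends to the age distribution and gives the sharp factor for every moment. For general non-preemptive admission rules that restart at each admission, the sharp factor of the same formula rises to $3.1107\ldots$. For these rules we also find the exact worst-case factor for each interarrival distribution, and a tight lower bound on the age.

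## I. Introduction

A status update is useful only while it is recent. The age of information measures this as the time since the newest delivered update was generated [1]. For bufferless servers with Poisson arrivals, the average age has closed forms [2], [3]. With general arrivals it is harder to compute, because the number of arrivals between two successful updates depends on the interarrival times themselves.

Reference [4] gives exact expressions for G/G/1/1 systems with dropping and with preemption in service. Its Corollaries 1 and 2 give simpler upper bounds, valid for all distributions, which amount to ignoring this dependence. We call them the *decoupled bounds*. They are proposed in [4] as design objectives, and their accuracy is supported by numerical examples. The longer version [5] keeps the preemption bound and gives further bounds under log-concavity. Reference [6] proves a worst-case guarantee for a different bound, on the age violation probability. We know of no worst-case analysis of the decoupled bounds.

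The same operation is studied in probability theory. The second moment of a stopped sum of independent variables is at most twice that of the decoupled sum, and 2 is sharp [7], [8]. A recent refinement is in [9]. Our question needs the opposite direction, where general inequalities with non-optimal constants are known [10]. For positive summands, Garsia's inequality [11] yields the constant 5, as we recall in Section V. To our knowledge, the best constant for i.i.d. summands has not been found before.

In this paper, we determine how much decoupling can lose. Under dropping and under preemption, the decoupled age lies stochastically between the true age and an explicit random multiple of it. The sharp factors for the first three moments are 3, 13 and 75. We then construct pairs of systems that agree on every input of the bound, but whose average ages differ by a factor arbitrarily close to 3. The bounds of [4] are therefore worst-case optimal among all upper bounds with those inputs.

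We also let a non-preemptive server reject updates while it is idle, since waiting can reduce age [12]. Here the factor 3 fails. The worst case is determined by the mean waiting time of an auxiliary G/D/1 queue, and its supremum over interarrival distributions is $3.1107\ldots$. This number is also the best constant in the reverse decoupling inequality for second moments of stopped sums of positive i.i.d. variables.

## II. System Model

Interarrival times $Y_k>0$ and service times $S_n\ge0$ form independent i.i.d. sequences with finite second moments. We write
$$m=E[Y],\qquad \sigma^2=\mathrm{Var}(Y),\qquad L=\frac{E[Y^2]}{m},\qquad T_k=\sum_{i=1}^kY_i .$$
An update is successful if it is delivered. The time between two consecutive successful arrivals is distributed as $G=T_K$, where $K$ depends on the discipline. We denote the service time of a successful update by $D$.

### A. Dropping

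Updates that find the server busy are lost. Then $K=\min\{k\ge1:T_k>S\}$, and $D$ is distributed as $S$. Since $E[K^2\mid S=s]=O(1+s^2)$, we have $E[K^2]<\infty$.

### B. Preemption in service

Every arrival replaces the update in service. We assume $q=\Pr(Y>S)>0$. Then $K=\min\{k\ge1:Y_k>S_k\}$ is geometric with parameter $q$, and $D$ is distributed as $S$ given $S<Y$. In an actual cycle the successful interarrival time comes first rather than last, which does not affect the law of $G$.

### C. General admission rules

Service is not preempted. After each admission, a possibly randomized rule selects the index $K\ge1$ of the next arrival to admit. The rule may use the arrivals seen so far and the service time $S$ of the last admitted update, but not the service time of a candidate. It restarts afresh at each admission. We require $T_K>S$ and $E[K^2]<\infty$. Dropping is one such rule.

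### D. Exact and decoupled age

In all three models, $K$ is a stopping time for a filtration $(\mathcal F_k)$ such that $Y_k$ is $\mathcal F_k$-measurable and $Y_{k+1}$ is independent of $\mathcal F_k$. Wald's equation gives $E[G]=mE[K]$.

For $X\ge0$ with positive finite mean, let $X_e$ have the equilibrium law
$$\Pr(X_e>t)=E[(X-t)^+]/E[X],\qquad t\ge0. \tag{1}$$
Between deliveries $n$ and $n+1$, the age rises from $D_n$ to $G_n+D_{n+1}$, and the pairs $(D_n,G_n)$ are i.i.d. The long-run fraction of time that the age exceeds $t$ is therefore
$$\frac{E[(G+D-t)^+]-E[(D-t)^+]}{E[G]},$$
with $D$ independent of $G$. Hence the time-average law of the age is that of the independent sum $A=D+G_e$. This is a case of the general formula in [13].

Let $\hat G=Y_1'+\dots+Y_K'$, where $(Y_i')$ is a copy of $(Y_i)$ independent of everything else. The decoupled age is the independent sum $\hat A=D+\hat G_e$. Put $\Delta=E[A]$ and $B=E[\hat A]$. Expanding the squares of $G$ and $\hat G$, as in [4], gives
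$$\Delta=\frac{E[G^2]}{2E[G]}+E[D]=\frac L2+a+E[D],\qquad B=\frac L2+b+E[D], \tag{2}$$
where
$$a=\frac{\sum_{k\ge0}E[T_k;K>k]}{E[K]},\qquad b=\frac{\sum_{k\ge0}km\Pr(K>k)}{E[K]}=m\,\frac{E[K(K-1)]}{2E[K]}. \tag{3}$$

Under dropping, $B$ is the bound in [4, Corollary 1]. Under preemption,
$$a=E[Y;Y\le S]/q,\qquad b=m(1-q)/q, \tag{4}$$
and $B$ is the bound in [4, Corollary 2]. The displayed formula there interchanges $q$ and $1-q$, and we use the corrected form in [5].

Our examples use the following *bursty source*, with $p\to0$:
$$\Pr(Y=1)=p,\qquad \Pr(Y=p^4)=1-p. \tag{5}$$
It satisfies $m/p\to1$ and $L\to1$.

## III. G/G/1/1 with Dropping

We first compare the exact and decoupled ages. Then we show that no other formula with the same inputs has a better guarantee.

### A. The loss due to decoupling

Let $N$ and $\Lambda$ be independent of everything else, with
$$\Pr(N=n)=2^{-n-1},\qquad \Pr(\Lambda=n)=n2^{-n-1},\qquad n\ge0.$$
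Then $E[N]=1$ and $\Lambda\ge1$. The first three moments of $\Lambda$ are 3, 13 and 75.

The following lemma serves both disciplines. Comparison with a random multiple of the original sum appears in [14], where all summands are decoupled and the multiplier is Poisson. The first step in the proof of (ii) is the discrete form of the classical comparison between NBUE and exponential laws [15].

**Lemma 1.** *Let $K\ge1$ be a stopping time with mean $\kappa<\infty$, and let $\phi(x)=(x-t)^+$ with $t\ge0$.*

*(i) If, for every $k$, $\Pr(K>k\mid Y_1,\dots,Y_k)$ is nonincreasing in each $Y_i$, then $E[\phi(G)]\le E[\phi(\hat G)]$.*

*(ii) If $E[(K-j)^+]\le\kappa\Pr(K>j)$ for all integers $j\ge0$, then $E[\phi(\hat G)]\le E[\phi(NG)]$.*

**Proof:** The function $h(x)=E[\phi(x+Y)]-\phi(x)$ is nonnegative, bounded and nondecreasing. Telescoping gives
$$E[\phi(G)]=\sum_{k\ge0}E[h(T_k);K>k],\qquad E[\phi(\hat G)]=\sum_{k\ge0}E[h(T_k)]\Pr(K>k).$$
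By Harris's inequality [16], a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Applying this to each term proves (i).

We prove (ii) in three steps.

*Step 1.* Put $u_j=E[(K-j)^+]$. Then $u_j-u_{j+1}=\Pr(K>j)\ge u_j/\kappa$, so
$$u_j\le\kappa\Big(1-\frac1\kappa\Big)^j\le\kappa\Big(\frac{\kappa}{1+\kappa}\Big)^j=E[(J-j)^+],$$
where $J$ is an independent geometric variable on $\{0,1,\dots\}$ with mean $\kappa$. The function $n\mapsto E[\phi(T_n)]$ vanishes at 0, and its increments $E[h(T_n)]$ are nonnegative and nondecreasing. It is thus a nonnegative combination of the functions $(n-j)^+$. Therefore
$$E[\phi(\hat G)]\le E[\phi(Y_1'+\dots+Y_J')]. \tag{6}$$

*Step 2.* For fixed $x$, convexity and positivity of the $Y_i$ give
$$\phi(x+G)-\phi(x)\ge\sum_{i=1}^K\big(\phi(x+Y_i)-\phi(x)\big).$$
By Wald's equation,
$$g(x):=E[\phi(x+G)]-\phi(x)\ge\kappa h(x).$$
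Let $U_s$ and $V_s$ be independent compound Poisson processes. The first has rate $\kappa$ and jumps distributed as $Y$. The second has rate 1 and jumps distributed as $G$. Since $\phi$ is Lipschitz and the jumps are integrable, the Poisson series can be differentiated term by term. For $0<s<\lambda$, this gives
$$\frac{d}{ds}E[\phi(U_{\lambda-s}+V_s)]=E[(g-\kappa h)(U_{\lambda-s}+V_s)]\ge0.$$
Hence $E[\phi(U_\lambda)]\le E[\phi(V_\lambda)]$. Now average over $\lambda$ with density $e^{-\lambda}$. The numbers of jumps of the two processes become distributed as $J$ and $N$, so
$$E[\phi(Y_1'+\dots+Y_J')]\le E[\phi(G_1+\dots+G_N)], \tag{7}$$
where the $G_i$ are independent copies of $G$.

*Step 3.* For $n\ge1$, convexity gives $\phi(G_1+\dots+G_n)\le\frac1n\sum_{i=1}^n\phi(nG_i)$. The right side of (7) is therefore at most $E[\phi(NG)]$. Together with (6), this proves (ii). ∎

**Theorem 1.** *In every G/G/1/1 system with dropping,*
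$$\Pr(A>t)\le\Pr(\hat A>t)\le\Pr(\Lambda A>t),\qquad t\ge0. \tag{8}$$
*Consequently, for every $\alpha>0$,*
$$E[A^\alpha]\le E[\hat A^\alpha]\le E[\Lambda^\alpha]\,E[A^\alpha]. \tag{9}$$
*In particular, $\Delta\le B\le3\Delta$. The constant $E[\Lambda^\alpha]$ is best possible for every $\alpha$, even for deterministic service times.*

**Proof:** The event $\{K>k\}$ equals $\{T_k\le S\}$, so Lemma 1(i) applies.

Next, condition on $S=s$. On $\{K>j\}$, the variable $K-j$ is the number of further interarrival times needed to exceed $s-T_j$. This is at most the number needed to exceed $s$, which is a copy of $K$ independent of $Y_1,\dots,Y_j$. So Lemma 1(ii) applies conditionally, and we may average its conclusion over $s$.

Divide both conclusions by $E[G]=E[\hat G]$ and use (1). We obtain
$$\Pr(G_e>t)\le\Pr(\hat G_e>t)\le\sum_{n\ge1}\frac{n}{2^{n+1}}\frac{E[(G-t/n)^+]}{E[G]}=\Pr(\Lambda G_e>t). \tag{10}$$
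Adding an independent $D$ and using $D+\Lambda G_e\le\Lambda(D+G_e)$ proves (8), and (9) follows.

For sharpness, take the source (5) and $S=p$. Let $K_0$ be the index of the first interarrival time equal to 1. Then $K=\min\{K_0,\lfloor p^{-3}\rfloor+1\}$, so $\Pr(K\ne K_0)\to0$. The variable $pK_0$ converges in law to a unit exponential, and each of its moments stays bounded.

We have $G\le1+p^4K_0$, and $G\ge1$ when $K=K_0$. Thus $G\to1$ in every $L^r$. Also, $\hat G$ is within $p^4K$ of a variable that is Binomial$(K,p)$ given $K$. Hence $\hat G$ converges in law to a Poisson variable with a unit exponential mean, which is $N$.

Let $\xi$ be uniform on $(0,1)$. Since $\Pr(X_e\le t)=E[\min(X,t)]/E[X]$, we get $A\to\xi$ and $\hat A\to\Lambda\xi$ in law. All moments of $A$ converge. Fatou's lemma now gives $\liminf E[\hat A^\alpha]/E[A^\alpha]\ge E[\Lambda^\alpha]$. ∎

Theorem 1 settles the worst case of the design method proposed in [4]. Among finitely many candidate systems, the one with the smallest $B$ has at most 3 times the smallest age. This factor is also sharp. With $S=p$, the source (5) has $\Delta\to1/2$ and $B\to3/2$. A periodic source with period $3-\epsilon$ has $\Delta=B\to(3-\epsilon)/2$, so the bound selects it for small $p$.

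In the plots of [4], the difference $B-\Delta$ appears bounded. Under dropping, this holds uniformly in the service distribution.

**Corollary 1.** *Under dropping, $\Delta\ge(B+2E[S])/3$ and*
$$B-\Delta\le\frac{\sigma^2+\sigma\sqrt{E[Y^2]}}{m}. \tag{11}$$

**Proof:** Integrating (10) gives $B-E[S]\le3(\Delta-E[S])$.

For (11), put $M=G-mK$. Wald's identities give $E[M\mid S]=0$ and $E[M^2]=\sigma^2E[K]$. Since $E[\hat G^2]=m^2E[K^2]+\sigma^2E[K]$ and $mK=G-M$,
$$E[\hat G^2]-E[G^2]=2\sigma^2E[K]-2E[(G-S)M].$$
Now $0<G-S\le Y_K$, so $E[(G-S)^2]\le E[\sum_{i\le K}Y_i^2]=E[Y^2]E[K]$. Apply the Cauchy–Schwarz inequality and divide by $2mE[K]$. ∎

### B. Optimality among bounds with the same inputs

The bound $B$ uses $E[Y]$, $E[Y^2]$, $E[S]$ and two moments of $K$. Even knowing the whole law of $K$ does not allow a better worst-case factor.

**Theorem 2.** *For every $\epsilon>0$, there are two G/G/1/1 systems with dropping that have the same $E[Y]$, $E[Y^2]$, $E[S]$ and law of $K$, and whose average ages satisfy $\Delta_2>(3-\epsilon)\Delta_1$. Hence any universally valid upper bound that depends only on these data exceeds $(3-\epsilon)\Delta$ for some system.*

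**Proof:** *First system.* Use the source (5) with small $p$. Let $S$ equal $s=1-p/2$ with probability $\sqrt p$, and 0 otherwise. With $n=\lfloor s/p^4\rfloor$, we have $K\le n+1$ and
$$\Pr(K>k)=\sqrt p\,(1-p)^k,\qquad 1\le k\le n.$$
As $p\to0$, we get $E[K]\sim p^{-1/2}$ and $\sum_kk\Pr(K>k)\sim p^{-3/2}$. Thus $b\to1$.

Since $s<1$, we have $T_k=kp^4$ on $\{K>k\}$. So $a=(p^4/m)b\to0$. Also $E[S]\to0$, and therefore $\Delta_1\to1/2$.

We will need
$$m(E[K]-1)<E[S]<mE[K]. \tag{12}$$
The right inequality is $E[S]<E[G]$. For the left one, $m\le p+p^4$ gives
$$m(E[K]-1)\le\sqrt p\,(1+p^3)(1-p)<\sqrt p\,s.$$

*Second system.* Fix $p$, and let $m$, $\sigma$, $K$ and $E[S]$ refer to the first system. For $0<\rho<p$, let the interarrival time take the values
$$y=m-\sigma\sqrt{\frac{\rho}{1-\rho}},\qquad H=m+\sigma\sqrt{\frac{1-\rho}{\rho}},$$
with probabilities $1-\rho$ and $\rho$. Its mean is $m$ and its variance is $\sigma^2$. For small $\rho$, we have $y>0$ and $H>(n+1)y$.

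Define $K_*\in\{1,\dots,n+1\}$ by
$$\Pr(K_*>k)=\Pr(K>k)/(1-\rho)^k.$$
This is a valid tail function because $\rho<p$. Let the service time be
$$y(K_*-1+\gamma),\qquad \gamma=E[S]/y-E[K_*]+1.$$
Its mean is $E[S]$. As $\rho\to0$, $\gamma$ tends to $E[S]/m-E[K]+1$, which lies in $(0,1)$ by (12). So $0<\gamma<1$ for small $\rho$.

Every service time is now shorter than $H$. The first $k$ arrivals after an admission are thus all dropped exactly when their interarrival times all equal $y$ and $K_*>k$. This event has probability $\Pr(K>k)$, so the two systems have the same law of $K$.

On this event $T_k=ky$, so the second system has $a=(y/m)b$. Letting $\rho\to0$ and then $p\to0$ gives $\Delta_2\to3/2$.

Finally, a valid bound takes the same value on both systems, and that value is at least $\Delta_2$. ∎

## IV. G/G/1/1 with Preemption in Service

The same constants hold under preemption. Here, even the full interarrival distribution does not help.

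**Theorem 3.** *Every G/G/1/1 system with preemption in service satisfies (8) and (9). The constants in (9) are best possible, even for deterministic service times. Moreover, for every $\epsilon>0$, there are two such systems with the same law of $Y$, the same $q$ and the same $E[D]$, for which $\Delta_2>(3-\epsilon)\Delta_1$.*

**Proof:** We have
$$\Pr(K>k\mid Y_1,\dots,Y_k)=\prod_{i=1}^k\Pr(S_i\ge Y_i\mid Y_i),$$
which is nonincreasing in each $Y_i$. Since $K$ is geometric, the hypothesis of Lemma 1(ii) holds with equality. Thus (10), (8) and (9) follow as before.

For the source (5) with $S=p$, we have $K=K_0$, so the sharpness argument of Theorem 1 applies unchanged. This first system has $q=p$, $E[D]=p$ and $\Delta_1\to1/2$.

For the second system, keep the source and let
$$S=\begin{cases}0&\text{with probability }p(1-2p),\\ 1/2&\text{with probability }2p,\\ 2&\text{otherwise.}\end{cases}$$
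Then $q=p(1-2p)+2p^2=p$ and $E[D]=\frac12\cdot2p^2/p=p$. By (4), $a\ge(1-3p)m/p\to1$. Hence $\liminf\Delta_2\ge3/2$. ∎

The additive bound (11), however, has no counterpart under preemption. By (4),
$$B-\Delta=E[Y\mid Y>S]-E[Y].$$
For Poisson arrivals and deterministic service time $s$, this difference equals $s$. It is therefore unbounded for a fixed source.

## V. G/G/1/1 with General Admission Rules

For a general rule, $B$ need not be an upper bound, although $\Delta\le2B$ by [7], [8]. In the other direction, Garsia's inequality [11] says that the $L^2$ norm of the compensator of a nonnegative adapted sum is at most twice that of the sum. This gives $m^2E[K^2]\le4E[G^2]$. Since $\sigma^2E[K]\le E[G^2]$, we obtain $B\le5\Delta$. We now find the exact constant, first for a given source and then over all sources.

### A. A given interarrival distribution

For $c>1$, define
$$Z_k=km-cT_k,\qquad W=\sup_{k\ge0}Z_k,\qquad w(c)=E[W].$$
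Thus $w(c)$ is the stationary mean waiting time of a first-come first-served G/D/1 queue with interarrival times $cY_k$ and service time $m$. It is finite, as (16) below also shows.

Inequality (13) below is a form of the known relation between the Gittins index of a random walk and its maximum. See [17] for Lévy processes. We include a proof for completeness.

**Theorem 4.** *Fix a non-deterministic interarrival distribution. The maximum of $B/\Delta$ over all service distributions and all admission rules of Section II-C is the unique solution $c_Y>1$ of*
$$2w(c)=(c-1)L.$$
*It is attained with zero service times by the rule $K=\min\{k\ge1:c_YT_k\ge km\}$.*

**Proof:** Fix $c>1$, and write $w=w(c)$ and $\tau_c=\min\{k\ge1:Z_k\le0\}$. We first show that every rule satisfies
$$b-ca\le w(c),\qquad\text{with equality for }K=\tau_c. \tag{13}$$
By (3), this is equivalent to $E[\sum_{k<K}(Z_k-w)]\le0$, with equality for $\tau_c$.

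The walk has negative drift and steps bounded above. By Chernoff's bound, $\tau_c$ has a geometrically bounded tail. So it is an admission rule when $S=0$. The classical duality identity for such a walk [18, Sec. VIII.2] states that
$$\sum_{k\ge0}\Pr(Z_k\in\cdot\,,\ \tau_c>k)=E[\tau_c]\Pr(W\in\cdot\,).$$
Taking means proves the equality case.

For a general $K$, let $R_k=Z_k-\min_{0\le j\le k}Z_j$, so that $R_k\ge Z_k$. The zeros of $R$ divide time into i.i.d. cycles. By the duality identity, the sum of $R_k-w$ over one cycle is integrable and has mean zero.

Let $K'=\min\{k\ge K:R_k=0\}$. The number of cycles completed by time $K'$ is a stopping time for the cycles, and it is at most $K$. Wald's equation gives $E[K']<\infty$ and
$$E\Big[\sum_{k<K'}(R_k-w)\Big]=0. \tag{14}$$

Next, let $\tilde Z_j=Z_{K+j}-Z_K$, which is independent of $\mathcal F_K$. Define $\tilde R$ from $\tilde Z$ as above. If $R_K>0$, then $K'-K$ is the first time that $\tilde Z_j\le-R_K$, and this time is a zero of $\tilde R$. Before it, $\min_{i\le j}\tilde Z_i>-R_K$, so
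$$R_{K+j}=R_K+\tilde Z_j\ge\tilde R_j.$$
If $R_K=0$, then $K'=K$. In both cases, $K'-K$ covers a whole number of cycles of $\tilde R$. That number is an integrable stopping time for these cycles, with $\mathcal F_K$ as initial information. Wald's equation gives
$$E\Big[\sum_{K\le k<K'}(R_k-w)\Big]\ge E\Big[\sum_{j<K'-K}(\tilde R_j-w)\Big]=0.$$
Subtracting this from (14) and using $Z_k\le R_k$ proves (13).

By (2) and (13),
$$B-c\Delta\le w(c)-(c-1)L/2,$$
with equality when $S=0$ and $K=\tau_c$. The function $w$ is finite, convex and nonincreasing on $(1,\infty)$, so it is continuous. Also, $w(c)\ge E[(m-cY)^+]$, which has a positive limit as $c\downarrow1$. Hence the right side has exactly one zero, and the theorem follows. ∎

For Poisson arrivals, the Pollaczek–Khinchine formula gives $w(c)=m/(2(c-1))$, while $L=2m$. The worst-case ratio is therefore exactly $1+1/\sqrt2$.

### B. Arbitrary interarrival distributions

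Let $\theta_*=0.9475\ldots$ be the unique root in $(0,1)$ of $-\ln(1-\theta)=2+\theta$, and put
$$c_*=1+2/\theta_*=3.1107\ldots.$$

**Theorem 5.** *For all interarrival and service distributions and all admission rules of Section II-C, we have $B\le c_*\Delta$. Moreover, whenever $a<b$,*
$$b-a-a\ln(b/a)\le L, \tag{15}$$
*where the logarithmic term is zero if $a=0$. The constant $c_*$ is best possible. For every $u\in(0,1)$, there are systems along which $L\to1$, $a/b\to u$, and the left side of (15) tends to 1.*

**Proof:** The map
$$\theta\mapsto c=\frac{-\ln(1-\theta)}{\theta}=\sum_{j\ge0}\frac{\theta^j}{j+1}$$
is a smooth bijection from $(0,1)$ onto $(1,\infty)$ with positive derivative. Throughout, $c$ and $\theta$ are related in this way, so $1-e^{-c\theta}=\theta$.

*The inequalities.* We combine the two-moment bound on a Laplace transform [19] with Kingman's martingale argument [20]. Rescale time so that $L=1$. The function
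$$y\mapsto\frac{1-e^{-c\theta y}}{y}=\int_0^{c\theta}e^{-ry}\,dr$$
is convex. The size-biased law of $Y$ has mean $L=1$, so Jensen's inequality under that law gives
$$1-E[e^{-c\theta Y}]\ge m(1-e^{-c\theta})=m\theta.$$
Hence $E[e^{\theta(m-cY)}]\le e^{\theta m}(1-\theta m)\le1$. So $e^{\theta Z_k}$ is a nonnegative supermartingale, and $\Pr(W>x)\le e^{-\theta x}$. In the original time scale,
$$w(c)\le L/\theta. \tag{16}$$

The value $\theta_*$ corresponds to $c_*$, and (16) becomes $w(c_*)\le(c_*-1)L/2$. With (2) and (13), this proves $B\le c_*\Delta$.

For general $\theta$, (13) and (16) give
$$\theta b+a\ln(1-\theta)\le L.$$
Choosing $\theta=1-a/b$, or letting $\theta\to1$ if $a=0$, proves (15).

*Sharpness.* Take the source (5) and $S=0$, and fix $c>1$. For each $r>0$,
$$E[e^{r(m-cY)}]=1+p\,(r-1+e^{-cr})+o(p).$$
The coefficient of $p$ is negative for $0<r<\theta$ and positive for $r>\theta$. So, for small $p$, there are numbers $\theta_p\to\theta$ with $E[e^{\theta_p(m-cY)}]=1$.

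Stop the martingale $e^{\theta_pZ_k}$ when $Z$ first exceeds $x\ge0$. Upward steps are at most $m$, so the stopped martingale is bounded by $e^{\theta_p(x+m)}$. It tends to zero if $Z$ never exceeds $x$. Hence
$$\Pr(W>x)\ge e^{-\theta_p(x+m)}.$$
Integrating and using (16), we find
$$w(c)\to v(c):=1/\theta\qquad\text{for every }c>1. \tag{17}$$

For the rule $\tau_{c_*}$, this gives $B-c_*\Delta=w(c_*)-(c_*-1)L/2\to0$. Since $\Delta\ge L/2\to1/2$, we conclude that $B/\Delta\to c_*$.

Finally, use the rule $\tau_c$ with $\theta=1-u$. Applying (13) at $c$ and at any other $c'>1$ gives
$$(c-c')a\le w(c')-w(c).$$
Let $p\to0$ using (17), and then let $c'$ approach $c$ from each side. This shows that $a\to-v'(c)$. With $d=\theta+(1-\theta)\ln(1-\theta)>0$, differentiation yields
$$a\to\frac{1-\theta}{d},\qquad b=w(c)+ca\to\frac1d.$$
Thus $a/b\to u$, and the left side of (15) tends to 1. ∎

The left side of (15) decreases in $a$ on $[0,b]$. So (15) and (2) give a lower bound on the average age from the same inputs as $B$. For example, the smallest possible values of $a/b$ are $0.1$, $0.5$ and $0.9$ when $b/L$ is approximately $1.49$, $6.52$ and $193$, respectively. The proof uses only that $K$ is a stopping time with finite second moment, so (15) also holds under preemption.

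Taking $S=0$ gives a statement about stopped sums alone.

**Corollary 2.** *Let $Y_1,Y_2,\dots$ be positive, i.i.d. and square integrable, and let $K\ge1$ be a square integrable stopping time. If $(Y_i')$ is an independent copy of the sequence, also independent of $K$, then*
$$E\Big[\Big(\sum_{i=1}^KY_i'\Big)^2\Big]\le c_*\,E\Big[\Big(\sum_{i=1}^KY_i\Big)^2\Big],$$
*and $c_*$ cannot be replaced by a smaller constant.*

## VI. Conclusions

Under dropping and under preemption, the decoupled bounds of [4] are within a factor 3 of the average age. This factor is sharp, and no upper bound with the same inputs improves on it. A better guarantee therefore needs more information about the system or restrictions on the distributions. For general admission rules that restart at each admission, the sharp factor of the decoupled formula is $3.1107\ldots$. We have not determined the best additive constant under dropping, or the sharp factors for higher moments under general admission rules.
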